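# Boundedness of Four-Valued Deductive Databases: A Classification by Connectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the four-valued deductive databases of Laurent and Spyratos (2021), a fact can be stored as true, false or inconsistent, but not as unknown, and rules never modify a stored fact. In this paper we ask whether one can decide if a finite set of safe rules is *bounded*, that is, reaches its semantics within a number of steps that does not depend on the stored facts. We answer this question for every choice of connectors among $\neg,\oplus,\vee,\otimes,\wedge$.

We obtain three results. (i) List the connectors in the order above, and count a negative head as a use of $\neg$. Then boundedness is decidable exactly when the allowed connectors lie within two neighbours in the list, and it is then either trivial or 2EXPTIME-complete. In particular it is decidable for Datalog programs, unlike under the classical semantics. (ii) In all other cases it is undecidable, even if the only recursive predicate is unary and its recursion is linear. (iii) If facts may also be stored as unknown, it is 2EXPTIME-complete for safe rules with all five connectors.

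## 1 Introduction

In this paper we study the number of steps needed to compute the semantics of a database $(E,R)$ in the sense of Laurent and Spyratos [1]. Two of their design choices matter here. First, the extension $E$ has priority over the rules $R$: a rule instance is not applied if the fact in its head is stored. Second, the value *unknown* cannot be stored. The following example shows the effect of each choice.

**Running Example.** As in [1], consider a warehouse containing bags of rice. Let $Comp(x,y)$ mean that bag $x$ is to be examined by comparison with bag $y$. Every humid bag has to be compared with every bag that is itself being examined:

$$\rho_1:\quad Comp(x,y)\leftarrow Humid(x)\wedge Comp(y,z).$$

In classical Datalog this rule stops after two steps, whatever the initial facts. Now take humid bags $1,\dots,m$ and store $Comp(0,0)$ as true. Suppose that an operator cancels the comparisons $Comp(i,j)$ with $1\le i\le m$, $0\le j\le m$ and $j\neq i-1$, by storing them as false. Then $Comp(i,i-1)$ is obtained only at step $i$. The stored facts have removed every shortcut.

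However, a cancellation is itself a piece of information, and rules can react to it. For instance, any cancellation might trigger a general inspection:

$$\rho_2:\quad Comp(x,y)\leftarrow Humid(x)\wedge Humid(y)\wedge\neg Comp(u,v).$$

We shall see that $\{\rho_1,\rho_2\}$ always stops within four steps. This would fail if the operator could cancel a comparison by storing it as unknown. □

It is thus natural to ask whether rule sets that stop within a fixed number of steps can be recognized. For classical Datalog they cannot, whether or not derived predicates may occur in the input [5]. To our knowledge, the question has not been considered for the databases of [1]. For finite sets of safe rules, we prove the following.

1. We settle all 32 choices of connectors. Boundedness always holds for 6 of them, is 2EXPTIME-complete for 4, and is undecidable for 22. We also settle the variant in which negative heads are always allowed.
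2. Every undecidable case remains so with a single unary, linearly recursive predicate. In classical Datalog, unary recursion is a decidable case [8].
3. Allowing unknown facts to be stored makes the problem 2EXPTIME-complete for the whole language.

Laurent and Spyratos observe that alternatives can be written as separate rules, with $\vee$, or with $\oplus$, and that these three forms are logically equivalent but have different semantics. Our classification shows that they also differ in decidability. For negation-free safe rules, it reads as follows.

| Conjunction | Separate rules only | With $\vee$ | With $\oplus$ |
|---|---|---|---|
| $\wedge$ | 2EXPTIME-complete | undecidable | undecidable |
| $\otimes$ | 2EXPTIME-complete | 2EXPTIME-complete | undecidable |

Section 2 recalls the framework and states the results. Sections 3 and 4 treat the decidable and the undecidable cases. Section 5 discusses earlier work, and Section 6 concludes.

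## 2 Background: Four-Valued Databases

### 2.1 Truth Values and Rules

Following Belnap [3] and Fitting [4], we view a truth value as a pair of bits:

$$\mathtt t=(1,0),\qquad \mathtt f=(0,1),\qquad \mathtt b=(1,1),\qquad \mathtt n=(0,0).$$

These stand for true, false, inconsistent and unknown. A value is *valid* if its first bit is 1. Negation swaps the two bits, and the binary connectors act bitwise:

| | $\vee$ | $\wedge$ | $\oplus$ | $\otimes$ |
|---|---|---|---|---|
| first bit | or | and | or | and |
| second bit | and | or | or | and |

We write $B^+$ and $B^-$ for the two bits of a formula $B$. Both are positive Boolean combinations of the bits $P^+(\bar t)$ and $P^-(\bar t)$ of the atoms of $B$.

Terms are variables or constants from an infinite universe, and a *fact* is a ground atom. A *rule* has the form $h\leftarrow B$, where $h$ is a positive or negative literal and $B$ is built from atoms with the five connectors. The rule is *safe* if every disjunct of the disjunctive normal form of $B^+$ contains all variables of $h$. This is the criterion of [1, Proposition 3]. **All rule sets in this paper are finite and safe.** Arities are not bounded in advance.

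### 2.2 Semantics and Boundedness

An *extension* $E$ assigns one of $\mathtt t,\mathtt b,\mathtt f$ to each of finitely many facts, which are said to be *stored*. A *full extension* may also assign $\mathtt n$. Facts that are not stored are *free*, and their initial value is $\mathtt n$.

We identify a valuation with the set of its bits that equal 1. A rule $h\leftarrow B$ acts as the two implications

$$h^+\Leftarrow B^+,\qquad\qquad h^-\Leftarrow B^+\text{ and }B^-. \tag{1}$$

Let $\Sigma^0_E$ be the initial valuation. *Step* $k+1$ produces $\Sigma^{k+1}_E$ by adding to $\Sigma^k_E$ every bit of a *free* fact that is the conclusion of a ground instance of (1) whose premise holds in $\Sigma^k_E$. The limit $\Sigma^*_E$ is the semantics. We omit $E$ when it is clear.

For extensions, this is the operator of [1, Definition 4]: a valid body passes its value to the head, and values are accumulated with $\oplus$. (The worked example of [1] also lets a false body produce a false head. We follow the formal definition, which does not.)

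**Definition 1.** A rule set is *bounded* if there is a $k$ such that $\Sigma^k_E=\Sigma^*_E$ for every extension $E$. It is *fully bounded* if there is such a $k$ for all full extensions.

We use three immediate properties.

- **(P1)** If no fact changes at some step, then no fact changes later.
- **(P2)** A rule instance that produces a new bit at step $k\ge2$ has in its body a fact that changed at step $k-1$.
- **(P3)** By safety, a fact that changes involves only constants of $E$ and $R$.

**Example 1.** We have seen that $\{\rho_1\}$ is not bounded. Replacing $\mathtt f$ by $\mathtt n$ in the same extensions shows that $\{\rho_1,\rho_2\}$ is not fully bounded, since $\rho_2$ then never applies.

To see that $\{\rho_1,\rho_2\}$ is bounded, call $Comp(a,a')$ a *humid pair* if $Humid(a)$ and $Humid(a')$ are valid. Other facts can change only at step 1. If some $Comp$-fact has value $\mathtt b$ in $\Sigma^3$, then by $\rho_2$ all free humid pairs have value $\mathtt b$ in $\Sigma^4$. Otherwise there are two cases.

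- Some $Comp$-fact is stored as false. Then all free humid pairs are true in $\Sigma^1$, and nothing changes at step 2.
- No $Comp$-fact is stored as false. Then the first three steps are those of classical Datalog for $\rho_1$, and nothing changes at step 3. □

### 2.3 The Classification

For a set $\mathcal C$ of connectors, a *$\mathcal C$-rule* is a rule in which all connectors, including a negation in the head, belong to $\mathcal C$.

**Theorem 1.** *Let $\mathcal C\subseteq\{\neg,\oplus,\vee,\otimes,\wedge\}$, and consider finite sets of safe $\mathcal C$-rules.*

1. *If $\mathcal C\subseteq\{\neg,\oplus\}$ or $\mathcal C\subseteq\{\oplus,\vee\}$, every such set is bounded.*
2. *If $\mathcal C$ is $\{\otimes\}$, $\{\wedge\}$, $\{\vee,\otimes\}$ or $\{\otimes,\wedge\}$, boundedness is 2EXPTIME-complete.*
3. *Otherwise boundedness is undecidable. This holds even for constant-free rule sets whose only recursive predicate is unary and occurs at most once in each body.*

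*If $\mathcal C$ restricts only the bodies, so that negative heads are always allowed, the only change is that $\{\vee,\otimes\}$ moves from item 2 to item 3.*

**Theorem 2.** *Full boundedness of finite sets of safe rules, with all five connectors and arbitrary heads, is 2EXPTIME-complete.*

## 3 Decidable Cases

### 3.1 Rules Without Conjunction

**Proposition 1.** *If all bodies of $R$ are over $\{\neg,\oplus\}$ or over $\{\oplus,\vee\}$, then $R$ is bounded, whatever its heads.*

*Proof.* For such a body $B$, the formula $B^+$ is a disjunction of single bits, one for each occurrence of an atom. By safety, every body atom contains all head variables.

Suppose that a fact changes at step $k$. By (P2) there are facts $\varphi_1,\dots,\varphi_k$ such that $\varphi_i$ changes at step $i$ and, for $i<k$, occurs in the body of an instance whose head involves $\varphi_{i+1}$. All these facts therefore use only constants of $\varphi_1$ and of $R$.

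A fact changes at most twice. If $R$ has $p$ predicates, $c$ constants, and arities at most $a\geq 1$, it follows that $k\le 2p(a+c)^a$. □

### 3.2 Storing Unknown Facts

A classical Datalog program is *frontier-guarded* if each rule has a body atom containing all head variables. Consider programs with designated input predicates and a nullary predicate $Goal$. Such a program has *small witnesses* if there is an $m$ such that every finite input yielding $Goal$ has a subset of at most $m$ facts yielding $Goal$. We use the following published result.

**Fact** ([11], with [12]). *Whether a constant-free frontier-guarded Datalog program has small witnesses is decidable in 2EXPTIME.*

More precisely, Barceló, Berger, Lutz and Pieris [11] prove this bound, for unbounded arity, for first-order rewritability of atomic queries under frontier-guarded rules with a designated data schema. By Rossman's theorem [12], first-order rewritability is here the same as equivalence to a finite union of conjunctive queries, and hence the same as having small witnesses.

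The idea of the next proof is that a full extension can choose the set of free facts at will. This set then serves as a guard for every rule.

**Proposition 2.** *Full boundedness is decidable in 2EXPTIME.*

*Proof.* We first build a program $\Pi$ that has constants and positive Boolean bodies. For each predicate $P$ of $R$ and $\sigma\in\{+,-\}$, it has input predicates $In_P^\sigma$, $Free_P$ and $Ask_P^\sigma$, and the rules

$$P^\sigma(\bar x)\Leftarrow In_P^\sigma(\bar x),\qquad Goal\Leftarrow P^\sigma(\bar x),Ask_P^\sigma(\bar x),\qquad Goal\Leftarrow In_P^\sigma(\bar x),Free_P(\bar x).$$

For each rule $h\leftarrow B$ of $R$, where $P(\bar t)$ is the atom of $h$, it also has the rules

$$h^+\Leftarrow Free_P(\bar t),B^+,\qquad\qquad h^-\Leftarrow Free_P(\bar t),B^+,B^-. \tag{2}$$

Call an input $I$ *legal* if no fact is marked both by $In$ and by $Free$. Let $J^0(I)$ be the set of bits given by $In$, and obtain $J^{k+1}(I)$ from $J^k(I)$ by adding the immediate consequences of (2). Each $J^k$ is monotone in $I$. Legal inputs and full extensions correspond as follows, where only predicates of $R$ are considered.

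- Given a legal $I$, let $E_I$ store every fact over the constants of $I$ and $R$ that is not marked by $Free$. Its value is given by $In$, and is $\mathtt n$ if there is no mark.
- Given a full extension $E$, let $I_E$ record the bits of $E$ by $In$, and mark by $Free$ all free facts over the constants of $E$ and $R$.

By (P3) and induction, $J^k(I)=\Sigma^k_{E_I}$ and $J^k(I_E)=\Sigma^k_E$ for all $k$.

*We claim that $R$ is fully bounded if and only if $\Pi$ has small witnesses.* Suppose that $k$ is a bound for all full extensions. An illegal input has a witness of size two. If a legal input $I$ yields $Goal$, then some bit marked by $Ask$ lies in $J^k(I)$. That bit has a derivation of depth at most $k$, whose size is bounded in terms of $k$ and $R$. This gives a small witness.

Conversely, suppose that witnesses of size $m$ suffice, and let $\beta\in\Sigma^*_E$ for a full extension $E$. Add to $I_E$ the single $Ask$-fact for $\beta$, and take a witness $I'$ of size at most $m$. It is legal, so it derives $\beta$. It marks at most $m$ facts by $Free$, so at most $2m$ bits are ever added to $J^0(I')$. Hence

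$$\beta\in J^{2m}(I')\subseteq J^{2m}(I_E)=\Sigma_E^{2m}.$$

This proves the claim. It remains to remove disjunctions and constants in polynomial time.

*Disjunctions.* We evaluate them by truth tables, as in [14]. Let $Dom$ be a derived predicate that collects the constants of the input, those of $R$, and $0,1$. Body variables can be assumed to range over $Dom$: any other value falsifies all atoms in which it occurs, and can be replaced by $0$.

Add the truth tables of Boolean conjunction and disjunction as facts. Add also the following, for each predicate $X=P^\sigma$:

$$Sel(1,x,x)\Leftarrow Dom(x),\qquad Sel(0,x,0)\Leftarrow Dom(x),$$
$$\hat X(1,\bar x)\Leftarrow X(\bar x),\qquad \hat X(0,\bar 0).$$

In (2), replace each occurrence of an atom $X(t_1,\dots,t_a)$ by

$$\hat X(v,y_1,\dots,y_a),\ Sel(v,t_1,y_1),\dots,Sel(v,t_a,y_a),$$

where $v$ and $\bar y$ are fresh variables. This conjunction can always be satisfied with $v=0$. It can be satisfied with $v=1$ exactly when $X(\bar t)$ holds.

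Describe the Boolean structure of the body by one truth-table atom per connective, with the variables $v$ as inputs and the output fixed to $1$. The structure is monotone, so the resulting conjunctive body is equivalent to the old one. The guard $Free_P(\bar t)$ is kept unchanged.

*Constants.* Replace the constants of the program by distinct new variables $\bar z$. Add $\bar z$ as extra arguments to every predicate except $Goal$, and add an input atom $Par(\bar z)$ to every body, including the empty ones. For each $i<j$, add the rule $Goal\Leftarrow Par(\bar z)$ with $z_i$ and $z_j$ identified.

An input containing a $Par$-fact with a repetition has a witness of size one. Any other input yields $Goal$ exactly when, for some fact $Par(\bar c)$, the input facts with extra arguments $\bar c$ yield $Goal$ in the old program with its constants renamed to $\bar c$. Thus the new program has small witnesses if and only if the old one does. It is constant-free and frontier-guarded, so the Fact applies. □

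### 3.3 Simulating Unknown Facts

In two fragments, ordinary extensions can imitate a stored $\mathtt n$.

**Proposition 3.** *Suppose that all bodies of $R$ are over $\{\otimes,\wedge\}$, or that all bodies are over $\{\vee,\otimes\}$ and all heads are positive. Then $R$ is bounded if and only if it is fully bounded.*

*Proof.* One direction is trivial. For the other, let $k$ be a bound for ordinary extensions and let $E$ be a full extension. Let $E^{\mathtt f}$ and $E^{\mathtt t}$ be obtained by changing every stored $\mathtt n$ into $\mathtt f$ and $\mathtt t$, respectively. All three have the same free facts.

A body over $\{\otimes,\wedge\}$ is valid only if all its atoms are. So an instance whose body mentions one of the modified facts never applies, either from $E$ or from $E^{\mathtt f}$. By induction, the two computations agree on all other facts at every step. Hence $\Sigma^k_E=\Sigma^*_E$.

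Now let the bodies be over $\{\vee,\otimes\}$ and the heads positive. First bits depend only on first bits, so $E$ and $E^{\mathtt f}$ give the same valid facts at every step.

The second bit of a body is the conjunction of the second bits of all its atoms. Thus $B$ has value $\mathtt b$ exactly when all its atoms have value $\mathtt f$ or $\mathtt b$, and those with value $\mathtt b$ satisfy $B^+$. This condition does not distinguish $\mathtt n$ from $\mathtt t$. A free fact never has value $\mathtt f$, and it becomes $\mathtt b$ exactly when one of its bodies has value $\mathtt b$. By induction, $E$ and $E^{\mathtt t}$ give the same inconsistent facts at every step.

In the computation from $E$, both the valid and the inconsistent facts are therefore stable from step $k$ on. These two sets determine the values of all free facts. □

### 3.4 The Lower Bound

We use a normal form for alternating machines. A *sweeping machine* has an alphabet $\Gamma$, a state set $K$, an initial state $q_0$, a number $\nu\ge1$ given in unary, and explicitly listed relations

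$$\delta\subseteq K\times\Gamma^2\times K,\qquad \delta'\subseteq K\times\Gamma^2\times 2^K.$$

Put $L=2^\nu$. For $w,w'\in\Gamma^L$, a *sweep* from $(q,w)$ to $(Z,w')$ is a sequence of states $q=g_0,\dots,g_{L-1}$ such that $(g_i,w_i,w'_i,g_{i+1})\in\delta$ for $i<L-1$, and $(g_{L-1},w_{L-1},w'_{L-1},Z)\in\delta'$. It may be followed by a sweep from $(q',w')$ for any $q'\in Z$.

Inductively, $(q,w)$ is *accepting* if it has a sweep to some $(Z,w')$ such that $(q',w')$ is accepting for all $q'\in Z$. The machine *accepts* if some $(q_0,w)$ is accepting. It is *clocked* if no pair admits more than $2^L$ consecutive sweeps.

**Lemma 1.** *Every language in 2EXPTIME reduces in polynomial time to acceptance by clocked sweeping machines.*

*Proof.* By [15], the language is accepted by an alternating Turing machine in exponential space. We regard accepting states as universal states without moves.

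The first sweep ignores $w$ and writes the initial configuration. Every later sweep starts in a state naming a move. It guesses and checks the next configuration letter by letter, remembering the new state and scanned symbol. It ends with $Z$ naming all available moves if the new state is universal, and one of them if it is existential.

On a second track we keep an $L$-bit counter, least significant bit first, with the carry held in the state. The state $q_0$ and all states in the sets $Z$ have carry 1, and $\delta'$ has no transition that overflows. In any sequence of sweeps, all sweeps after the first increment the counter, so the machine is clocked.

If the Turing machine accepts, it has an accepting tree with no repeated configuration on any branch. For a large enough polynomial $\nu$, a counter started at zero does not overflow on this tree. Conversely, the counter only restricts the simulation, so it creates no new accepting runs. □

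The difficulty in simulating such a machine is that an extension can store an intermediate result, and so claim acceptance without a computation. Rule (d) below handles this. Storing an intermediate result makes the fact on which the computation was waiting valid at once, so no delay accumulates.

**Proposition 4.** *Boundedness is 2EXPTIME-hard for $\{\otimes\}$-rules and for $\{\wedge\}$-rules.*

*Proof.* Fix a clocked sweeping machine. Commas in bodies stand for the chosen conjunction. The atom $A_s(r,\bar p)$ says that the word named $r$ has letter $s$ at the binary position $\bar p$. The rules are the following.

**(a)** For $(q,s,s',q')\in\delta$ and $0\le i<\nu$, with the $\nu$-tuples $\bar p=(x_1,\dots,x_i,0,1,\dots,1)$ and $\bar p'=(x_1,\dots,x_i,1,0,\dots,0)$:

$$T_q(u,r,r',\bar p)\leftarrow A_s(r,\bar p),\ A_{s'}(r',\bar p),\ T_{q'}(u,r,r',\bar p').$$

**(b)** For $(q,s,s',\{q_1,\dots,q_j\})\in\delta'$, where $j\geq 0$:

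$$T_q(u,r,r',\bar1)\leftarrow A_s(r,\bar1),\ A_{s'}(r',\bar1),\ G(u),\ T_{q_1}(u,r',r_1,\bar0),\dots,T_{q_j}(u,r',r_j,\bar0).$$

**(c)** $G(v)\leftarrow S(u,v),\ T_{q_0}(u,r,r',\bar0)$.

**(d)** For $q\in K$: $\ G(u)\leftarrow T_q(u,r,r',\bar x)$.

The bodies of (a)–(d) also contain $D(t)$ for every term $t$ of the head.

**(e)** For each $X$ among $G$ and the $T_q$, and all letters $s\ne s'$:

$$X(y_1,\dots,y_a)\leftarrow D(y_1),\dots,D(y_a),\ A_s(r,\bar x),\ A_{s'}(r,\bar x).$$

For a fact $\varphi$ that is eventually valid, let $\tau(\varphi)$ be the least $k$ such that $\varphi$ is valid in $\Sigma^k$. This does not depend on the chosen conjunction. We first show that $\tau$ is bounded over all extensions exactly when the machine does not accept.

Suppose that $A_s(r,\bar p)$ and $A_{s'}(r,\bar p)$ are both valid for some $r$, $\bar p$ and $s\ne s'$. Every derivable fact has all its arguments in $D$, so (e) gives $\tau\le1$. We may therefore assume that there is no such clash. Then (e) never applies.

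*Derivation trees.* To each eventually valid $T$-fact we associate a finite tree. The children of a free $T$-fact are the body facts of an instance that first made it valid. Stored $T$-facts and all other facts are leaves. All $T$-facts in the tree have the same first argument $u$, and every leaf is stored or is $G(u)$.

Along a branch, an instance of (a) increases the position by one, where constants other than 1 are read as 0. So at most $L-1$ such instances are consecutive. After an instance of (b) the position is $\bar0$, and the part of the branch up to and including the next instance of (b) spells out a sweep. Since there is no clash, successive parts spell out consecutive sweeps. The machine is clocked, so the tree has height at most $d=L(2^L+2)$.

Call $u$ *seeded* if some $T$-fact with first argument $u$ is stored with a valid value. The following statements hold.

1. If $u$ is seeded and $G(u)$ is eventually valid, then $\tau(G(u))\le1$. Indeed, either $G(u)$ is stored, or $D(u)$ is valid and (d) applies at step 1.
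2. If $u$ is not seeded, every tree with first argument $u$ uses (b), and so has the leaf $G(u)$. Hence a free $G(u)$ cannot first become valid by (d).
3. If $u$ is not seeded and $T_{q_0}(u,r,r',\bar0)$ is eventually valid, then the machine accepts. Indeed, no leaf of its tree is a $T$-fact, so the tree decomposes into complete sweeps that form an accepting computation.

*Suppose that the machine does not accept.* Let $G(v)$ be free and eventually valid. By statements 1 and 2, either $\tau(G(v))\le1$, or $G(v)$ first becomes valid by (c) from some $T_{q_0}(u,r,r',\bar0)$. In the latter case $u$ is seeded, by statement 3. By statement 1, all leaves of the tree have $\tau\le1$, so $\tau(G(v))\le d+2$. Consequently all $T$-facts have $\tau\le2d+2$.

*Suppose that the machine accepts.* Take constants $u_0,\dots,u_m$, the constants $0,1$, and one constant for each word of $\Gamma^L$. Store the following as true: the $A$-facts describing these words, $D$ of all these constants, $G(u_0)$, and all $S(u_{i-1},u_i)$.

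By induction on acceptance, if $G(u_i)$ is eventually valid and $(q,w)$ is accepting, then some $T_q(u_i,w,w',\bar0)$ is eventually valid. Hence every $G(u_i)$ is eventually valid. No constant is seeded, so statement 2 gives $\tau(G(u_i))>\tau(G(u_{i-1}))$. Thus $\tau$ is unbounded.

*Second bits.* It remains to show that a bound on $\tau$ bounds the whole computation. With $\otimes$, a body has value $\mathtt b$ exactly when all its atoms do. So the inconsistent facts of $\Sigma^k_E$ are the valid facts of $\Sigma^k_{E'}$, where $E'$ is $E$ with every $\mathtt t$ changed into $\mathtt f$. The bound on $\tau$ therefore applies to them as well.

With $\wedge$, add the rules $X(\bar x)\leftarrow X(\bar x)\wedge Y(\bar y)$, for each $X$ as in (e) and each predicate $Y$ of the rule set. They do not affect $\tau$. If no fact over these predicates is stored as $\mathtt b$, every valid body has value $\mathtt t$ and no $\mathtt b$ is derived. Otherwise, every free fact becomes $\mathtt b$ at most one step after it becomes valid. □

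## 4 Undecidable Cases

If a fact is the head of an instance with a valid body, an extension can make it true or false, but cannot keep it unknown. We use this to force the extension to fill in a table. Other rules check the table, and end the computation quickly if they find an error.

### 4.1 Encoding Computations

Let $M$ be a deterministic Turing machine started on the empty tape. Its standard computation table is described by a finite alphabet $\Gamma$, a set $\Gamma_h\subseteq\Gamma$, distinct letters $\#,\iota,\square\in\Gamma\setminus\Gamma_h$, and a function $\lambda:\Gamma^3\to\Gamma$. The entries are

$$c(i,0)=\#,\qquad c(0,1)=\iota,\qquad c(0,j)=\square\quad(j\ge2),$$
$$c(i+1,j)=\lambda\big(c(i,j-1),c(i,j),c(i,j+1)\big)\quad(j\ge1).$$

The machine halts if and only if some entry lies in $\Gamma_h$.

Let $H$ consist of the following two-valued Horn clauses. The first argument of $P_s$ is the origin of a copy of the table.

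- $N(o),N(x)\to P_\#(o,x,o)$.
- $S(o,y)\to P_\iota(o,o,y)$.
- $P_s(o,o,y),S(y,y')\to P_\square(o,o,y')$, for $s\in\{\iota,\square\}$.
- $S(x,x'),S(y,y'),S(y',y''),P_{s}(o,x,y),P_{s'}(o,x,y'),P_{s''}(o,x,y'')\to P_{\lambda(s,s',s'')}(o,x',y')$, for $s,s',s''\in\Gamma$.
- $P_s(o,x,y)\to\bot$, for $s\in\Gamma_h$.

A *walk of length $m$* is a set of facts $N(a_0),\dots,N(a_m),S(a_0,a_1),\dots,S(a_{m-1},a_m)$. The constants $a_i$ need not be distinct.

**Lemma 2.** *If $M$ does not halt, then for every $m$ there is a model $I_m$ of $H$ over $\{0,\dots,m\}$ whose $N$- and $S$-facts are exactly the walk through $0,\dots,m$. If $M$ halts, there is an $\ell\ge1$ such that no model of $H$ contains a walk of length $\ell$.*

*Proof.* For the first statement, add to the walk all facts $P_\#(o,x,o)$, and all facts $P_{c(x-o,y-o)}(o,x,y)$ with $x\ge o$ and $y>o$. The first four kinds of clauses hold by the definition of $c$. The last kind holds because $M$ does not halt.

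For the second statement, let $\ell$ be the sum of the coordinates of an entry in $\Gamma_h$. By induction on $i$, and on $j$ when $i=0$, a model containing a walk through $a_0,\dots,a_\ell$ contains $P_{c(i,j)}(a_0,a_i,a_j)$ whenever $i+j\le\ell$. This contradicts a clause of the last kind. □

Let $*$ be $\wedge$ or $\otimes$. The reductions share the following rules:

$$\text{(cell)}\qquad P_s(o,x,y)\leftarrow N(o)*N(x)*N(y)\qquad(s\in\Gamma),$$
$$\text{(move)}\qquad Q(y)\leftarrow Q(x)*S(x,y)*N(x)*N(y).$$

No other rule will have $N$, $S$ or $P_s$ in its head, so these facts have their final values in $\Sigma^1$.

A *violation* is a ground instance of a clause of $H$ whose premises are valid in $\Sigma^1$, and whose conclusion is $\bot$ or has value $\mathtt f$. A *mirror violation* is a ground instance whose premises have second bit 1 in $\Sigma^1$, and whose conclusion is $\bot$ or has value $\mathtt t$.

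**Lemma 3.** *Suppose that $M$ halts, and let $\ell$ be as in Lemma 2. If all facts of a walk of length $\ell$ are valid in an extension, there is a violation over the constants of the walk. If they all have value $\mathtt b$, there is also a mirror violation.*

*Proof.* Let $U$ be the set of constants of the walk. Every $P_s$-fact over $U$ is either stored or made valid by (cell). Since $\mathtt n$ cannot be stored, none of them has value $\mathtt n$ in $\Sigma^1$.

By Lemma 2, the set of valid facts over $U$ falsifies some instance of a clause over $U$. If its conclusion is not $\bot$, it is neither valid nor unknown, and so has value $\mathtt f$. For the mirror violation, apply the same argument to the facts over $U$ whose second bit is 1. □

### 4.2 The Reductions

**Proposition 5.** *Boundedness is undecidable for $\mathcal C$-rules when $\mathcal C$ is one of*

$$\{\neg,\wedge\},\quad\{\neg,\otimes\},\quad\{\neg,\vee\},\quad\{\vee,\wedge\},\quad\{\oplus,\wedge\},\quad\{\oplus,\otimes\}.$$

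*It is also undecidable for bodies over $\{\vee,\otimes\}$ with arbitrary heads. All this holds under the restrictions of Theorem 1(3).*

*Proof.* In each case we construct a rule set that is bounded if and only if $M$ halts. For a clause $\gamma\in H$, let $B_\gamma$ be the $*$-conjunction of its premises and let $\alpha_\gamma$ be its conclusion. A rule mentioning $\gamma$ is included for every $\gamma\in H$. The variables $z,w$ do not occur in $H$. Every added rule with head $Q(z)$ or $\neg Q(z)$ has $N(z)$ as a conjunct, and is therefore safe.

The four cases below follow a common plan.

*If $M$ does not halt,* we use an extension $E_m$ that stores every $P_s$-fact over $\{0,\dots,m\}$: as true if it belongs to $I_m$, and as false otherwise. It also stores $Q(0)$ and the walk through $0,\dots,m$, with valid values specified in each case. Its valid facts form a model of $H$, so there is no violation. We show that $Q(m)$ changes at step $m$.

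*If $M$ halts,* we suppose that for some extension a fact changes at step $\ell+3$, and derive a contradiction. By (P1), this proves boundedness.

Only $Q$-facts change after step 1. So a rule without $Q$ in its body produces nothing new after step 2. Apart from (move), only Case 2 has rules with $Q$ in the body, and we check there that they produce nothing new after step 3. Thus all changes from step 4 on come from (move).

By (P2), there are then free facts $Q(a_0),\dots,Q(a_\ell)$ that change at steps $3,\dots,\ell+3$ and are linked by instances of (move). The walk through $a_0,\dots,a_\ell$ is valid, so Lemma 3 applies. We show that $Q(a_\ell)$ already has value $\mathtt b$ in $\Sigma^3$. This is a contradiction, because it cannot change afterwards.

**Case 1: $\{\neg,\wedge\}$, $\{\neg,\otimes\}$ and $\{\neg,\vee\}$.** The last set defines $\wedge$ by De Morgan's law, so it suffices to treat $\{\neg,*\}$. Add the rules

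$$Q(z)\leftarrow N(z)*B_\gamma*\neg\alpha_\gamma,\qquad\quad \neg Q(z)\leftarrow N(z)*B_\gamma*\neg\alpha_\gamma,$$

omitting the last conjunct when $\alpha_\gamma=\bot$.

If $M$ does not halt, store the walk and $Q(0)$ as true. The added rules never apply, and $Q(i)$ becomes valid at step $i$.

If $M$ halts, the violation makes both bodies valid for $z=a_\ell$. So $Q(a_\ell)$ has value $\mathtt b$ in $\Sigma^2$.

**Case 2: $\{\vee,\wedge\}$ and $\{\oplus,\wedge\}$.** Let $*$ be $\wedge$, and add

$$Q(z)\leftarrow N(z),\qquad\quad Q(z)\leftarrow N(z)\wedge B_\gamma\wedge\theta_\gamma.$$

If $\alpha_\gamma=\bot$, then $\theta_\gamma$ is $Q(w)$. Otherwise it is $Q(w)\vee\alpha_\gamma$ or $N(z)\oplus\alpha_\gamma$, according to the available connector.

If $M$ does not halt, store the walk as true and $Q(0)$ as $\mathtt b$. In a valid instance of the second body, $N(z)$ and $B_\gamma$ are true. Since $I_m$ is a model of $H$, the conclusion $\alpha_\gamma$ is a true fact, and so $\theta_\gamma$ is true. The added rules therefore produce only $\mathtt t$, and $Q(i)$ becomes $\mathtt b$ at step $i$.

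Suppose that $M$ halts. By the first added rule, every $Q$-fact that ever changes is valid in $\Sigma^1$. By (P1) some fact changes at step 2, so some $Q(a)$ has value $\mathtt b$ in $\Sigma^2$. The variable $w$ occurs only in $Q(w)$. By monotonicity, any bit produced at any step by a rule containing $Q(w)$ is also produced at step 3 with $w=a$. This is the check promised above.

Now take the violation, with $z=a_\ell$ and $w=a$. We have $\mathtt b\vee\mathtt f=\mathtt t\oplus\mathtt f=\mathtt b\oplus\mathtt f=\mathtt b$, so $\theta_\gamma$ has value $\mathtt b$ in $\Sigma^2$. The other conjuncts are valid, so $Q(a_\ell)$ has value $\mathtt b$ in $\Sigma^3$.

**Case 3: $\{\oplus,\otimes\}$.** These connectors treat $\mathtt t$ and $\mathtt f$ symmetrically, so we introduce nullary predicates $T$ and $F$ as reference values. Let $*$ be $\otimes$, and add the conjunct $T\oplus F$ to the body of (move). Add the rules

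$$Q(z)\leftarrow N(z)\otimes T,\qquad Q(z)\leftarrow N(z)\otimes F,$$
$$Q(z)\leftarrow N(z)\otimes\big((T\otimes B_\gamma)\oplus\alpha_\gamma\big),$$

where $\bot$ is replaced by $F$.

If $M$ does not halt, store the walk and $Q(0)$ as $\mathtt b$, $T$ as true, and $F$ as false. The first two added rules produce only $\mathtt t$. In the third, $T\otimes B_\gamma$ is $\mathtt t$ or $\mathtt n$, and $\alpha_\gamma$ is not $\mathtt b$. Its body could have value $\mathtt b$ only if $B_\gamma$ were valid and $\alpha_\gamma$ false, which would be a violation. So $Q(i)$ becomes $\mathtt b$ at step $i$.

Suppose that $M$ halts. Since (move) applies, $T$ or $F$ is valid, and so each $Q(a_i)$ is valid in $\Sigma^1$. The linking instances of (move) must then produce second bits. Hence the whole walk and $T\oplus F$ have value $\mathtt b$. There are three possibilities.

- $T$ or $F$ has value $\mathtt b$. Then $Q(a_\ell)$ has value $\mathtt b$ in $\Sigma^1$.
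- $T$ is true and $F$ is false. On the violation, $T\otimes B_\gamma$ is $\mathtt t$ and $\alpha_\gamma$ is $\mathtt f$.
- $T$ is false and $F$ is true. On the mirror violation, $T\otimes B_\gamma$ is $\mathtt f$ and $\alpha_\gamma$ is $\mathtt t$.

In the last two cases, the third rule gives $Q(a_\ell)$ the value $\mathtt b$ in $\Sigma^2$.

**Case 4: bodies over $\{\vee,\otimes\}$, with negative heads.** Let $*$ be $\otimes$. Introduce a copy $P'_s$ of each $P_s$, with its own rule (cell), and let $\alpha'_\gamma$ be the primed copy of $\alpha_\gamma$. Add

$$Q(z)\leftarrow N(z)\otimes\big(N(z)\vee P_s(o,x,y)\vee P'_s(o,x,y)\big)\qquad(s\in\Gamma),$$
$$\neg Q(z)\leftarrow N(z)\otimes B_\gamma\otimes\alpha'_\gamma,$$

omitting the last conjunct when $\alpha_\gamma=\bot$. The first body is valid exactly when $N(z)$ is. Its second bit is 1 exactly when all its atoms have second bit 1.

If $M$ does not halt, store the walk and $Q(0)$ as $\mathtt b$. Store each $P'_s$-fact over $\{0,\dots,m\}$ with the value opposite to that of its unprimed copy. The first body never has value $\mathtt b$, and the second is never valid. So $Q(i)$ becomes $\mathtt b$ at step $i$.

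Suppose that $M$ halts. Each $Q(a_i)$ is valid in $\Sigma^1$, so the walk has value $\mathtt b$ as in Case 3. Consider the violation. If $\alpha_\gamma=\bot$ or $\alpha'_\gamma$ is valid, the second rule sets the second bit of $Q(a_\ell)$ by step 2. Otherwise $\alpha'_\gamma$ is false, because (cell) prevents it from being unknown. Then $\alpha_\gamma$ and $\alpha'_\gamma$ are both false, and the first rule sets that bit by step 2. In both cases $Q(a_\ell)$ has value $\mathtt b$ in $\Sigma^2$. □

*Proof of Theorems 1 and 2.* The six sets of Proposition 5 are exactly the pairs that are not neighbours in the list $\neg,\oplus,\vee,\otimes,\wedge$. A set $\mathcal C$ containing none of these pairs is one of the ten sets in items 1 and 2 of Theorem 1.

Item 1 is Proposition 1, item 2 follows from Propositions 2–4, and item 3 follows from Proposition 5. Propositions 1–3 cover negative heads except for bodies over $\{\vee,\otimes\}$, which Case 4 settles.

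For Theorem 2, the upper bound is Proposition 2. The lower bound follows from Propositions 3 and 4. □

## 5 Related Work

We discuss (i) four-valued rules, (ii) undecidable boundedness problems, and (iii) decidable ones.

**Four-Valued Rules.** The language, the priority of the extension and the safety criterion are due to Laurent and Spyratos [1], who build on Belnap [3] and Fitting [4]. They prove that the semantics is reached in at most $\omega$ steps. They return to four-valued databases in [2], but our statements refer to the definitions of [1] only. Treating the two bits of a truth value separately is a standard idea in this area.

**Undecidable Boundedness Problems.** Since derived facts may be stored, Definition 1 is the analogue of *uniform* boundedness in Datalog. Gaifman, Mairson, Sagiv and Vardi [5] proved this property undecidable, and undecidability results for restricted programs appear in [6,7]. Classical boundedness is semi-decidable; see [17] for a recent procedure.

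Ending a computation quickly when an encoding error is found is a technique from [5]. The classical reductions do not carry over to $\{\wedge\}$-rules, because stored facts can suppress the derivations that detect errors. In Section 4, the Turing machine computation is supplied by the extension and is checked by local tests. The rule (cell) plays the part of a covering axiom in disjunctive Datalog, as studied in [13], although the semantics here is deterministic.

**Decidable Boundedness Problems.** Boundedness is decidable for monadic Datalog [8] and for guarded-negation Datalog [9]. Tight complexity bounds for guarded languages are given in [10,11], and the algorithm behind our upper bound is that of [11]. These results restrict the arity of derived predicates or require guards. Propositions 2 and 3 impose neither condition, because the priority of the extension supplies the guards.

For monadic programs, 2EXPTIME-hardness is proved in [10,13], where derived predicates are absent from the input. Encoding alternating computations by derivation trees is classical (see [16]), and [13] chains such computations together. The additional ingredient in Proposition 4 is the treatment of stored intermediate results.

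## 6 Conclusion

We have classified boundedness of safe four-valued rule sets by the connectors they use. Giving priority to the extension makes the problem decidable for Datalog rules, and it does so for all safe rules if unknown facts can be stored. Without stored unknown facts, a fact that is denied remains visible to the rules. Any two non-neighbouring connectors in the list $\neg,\oplus,\vee,\otimes,\wedge$ can exploit this to encode the halting problem.

Two questions are left open. First, our 2EXPTIME lower bound uses predicates of unbounded arity, and we have not determined the complexity for fixed arity. Second, we do not know how large the least bound of a bounded set of $\{\wedge\}$-rules can be as a function of its size.
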